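# The tracking range of the charge-pump phase-locked loop: resonance and chaos under arbitrarily small reference jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a locked charge-pump PLL forgets its initial state when the reference period fluctuates slightly. The question is studied near the locked state, in the exact model of the ideal second-order loop without overload. The maximal range of reference periods on which the answer is positive, called the tracking range, is found in closed form. Unless overload comes first, it ends at a subharmonic resonance that the filter resistor cannot remove, at $1/\sqrt2$ of the small-signal stability limit. Within the hold-in range, the response to small jitter is asymptotically unique if the joint spectral radius of two explicit matrices is less than one. If this radius exceeds one, a suitably chosen periodic jitter of arbitrarily small amplitude creates a chaotic attractor. Explicit inequalities decide between the two cases on more than 98% of the rectangle of normalized hold-in parameters.

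## I. Introduction

A charge-pump phase-locked loop (CP-PLL) in a synthesizer or clock generator never receives an exactly periodic signal. Reference jitter is usually treated by means of transfer functions (see, e.g., [7]). This presupposes that, once transients have died out, the output is determined by the input. The purpose of this paper is to find when that is true.

Linear stability analysis of the CP-PLL goes back to F. Gardner [2]. Exact discrete time models were developed in [3], [4], [5], and large-signal oscillations were studied in [6]. Building on the Lyapunov analysis of Curran, Bi, and Feely [4], Kuznetsov, Matveev, Yuldashev, and Yuldashev [1] computed the hold-in range and estimated the pull-in range:

$$
T_{\text{hold-in}}=\min\Big\{\sqrt{\tfrac{4C}{K_{\rm vco}I_p}},\ \tfrac1{K_{\rm vco}I_pR}\Big\},\qquad
T_{\text{pull-in}}\le\min\Big\{\sqrt{\tfrac{3C}{K_{\rm vco}I_p}},\ \tfrac1{K_{\rm vco}I_pR}\Big\}. \tag{1}
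$$

Both results concern a constant reference period. For a smooth system, exponential stability of the steady state would imply uniqueness of the response to small inputs. However, as stressed in [1], the CP-PLL is only piecewise smooth at the locked state. Its nonlinearity therefore persists at every amplitude.

Independence of the initial state is known in control theory as convergence in the sense of Demidovich [8]. Sufficient conditions for piecewise affine systems are given in [9]. Chaos has long been observed in PLL demodulators driven by a modulation of finite amplitude [10]. The joint spectral radius of the Jacobians was recently used to study chaos in a kicked oscillator [11]. We know of no earlier determination of the convergence range of the CP-PLL, or of chaos produced by arbitrarily small jitter near its stable locked state.

We show that the tracking range is given by the expression in (1) with the constant 2 under the root (Theorem 1). We then describe the rest of the hold-in range (Theorems 2 and 3). Chaos under arbitrarily small jitter occurs even for parameters that satisfy both Gardner's stability condition and the pull-in bound in (1).

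## II. Mathematical model of the CP-PLL with reference jitter

The circuit is that of [1]. It consists of a three-state phase-frequency detector, a charge pump with current $i\in\{0,\pm I_p\}$, a filter $R+1/(Cs)$, and a voltage-controlled oscillator (VCO) with gain $K_{\rm vco}$. Measure time in units of the nominal reference period $T_{\rm ref}$ and put

$$
\alpha=K_{\rm vco}I_pRT_{\rm ref},\qquad \beta=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{2C}.
$$

The VCO phase obeys $\dot\theta=1+u+\alpha i/I_p$, $\dot u=2\beta i/I_p$, and VCO edges occur at integer values of $\theta$. **Throughout the paper $0<\alpha<1$ and $0<\beta<2$**, which is the hold-in range (1).

### A. Discrete time equations

Let the reference edges occur at times $t_k$, where $t_{k+1}-t_k=1+\xi_k$. We call the sequence $\xi_k$ the *jitter*. Let the corresponding VCO edges occur at $t_k+p_k$. Between the two $k$th edges the current is $I_p\operatorname{sign}p_k$, and outside these pulses it is zero. Denote by $u_k$ the value of $u$ after the $k$th pulse, and set $g(p)=\alpha p+\beta p^2$.

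The VCO phase grows by one between consecutive VCO edges, so

$$
\begin{aligned}
&u_{k+1}=u_k+2\beta p_{k+1},\\
&(1+u_k)(1+\xi_k+p_{k+1}-p_k)+g(\max\{p_{k+1},0\})+g(\min\{p_k,0\})=1 .
\end{aligned}\tag{2}
$$

These equations are exact while $p_k,u_k,\xi_k$ are small: no cycles are slipped, and $\alpha<1$ excludes overload. For $\xi_k\equiv0$ they coincide with the model of [1] near the origin.

Introduce the state $z_k=(x_k,w_k)^\top$ by

$$
w_k=u_k-2\beta p_k,\qquad x_k=(1+w_k)p_k+g(\max\{p_k,0\}).
$$

Near the origin $p_k$ is a continuous function of $z_k$. It has the sign of $x_k$ and is smooth on each of the half-planes $x\le0$ and $x\ge0$. Equations (2) become $z_{k+1}=f(z_k,\xi_k)$, where

$$
w_{k+1}=w_k+2\beta p_k,\qquad x_{k+1}=x_k-\alpha p_k+\beta p_k^2-w_{k+1}-(1+w_{k+1})\xi_k. \tag{3}
$$

### B. Small-signal structure

The one-sided Jacobian matrices of $f$ at the origin are

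$$
A_\sigma=\begin{pmatrix}1-\frac{\alpha+2\beta}{1+\alpha\sigma}&-1\\[2pt] \frac{2\beta}{1+\alpha\sigma}&1\end{pmatrix},
$$

with $\sigma=0$ for $x\le0$ and $\sigma=1$ for $x\ge0$. Writing $\mu=2\beta-2$, we have $\det A_0=1-\alpha$, $\det A_1=1/(1+\alpha)$, and

$$
\operatorname{tr}A_0=-(\mu+\alpha),\qquad \operatorname{tr}A_1=\frac{\alpha-\mu}{1+\alpha},\qquad \operatorname{tr}A_0A_1=\frac{\mu^2-2}{1+\alpha}. \tag{4}
$$

Thus $A_1$ is always Schur stable. The matrix $A_0$ is Schur stable if and only if $\alpha+\beta<2$, which is Gardner's condition [2] in the present notation.

Let $F(z)=A_\sigma z$ on the respective half-planes, and let $\mathbf e=(1,0)^\top$. For $\|z\|,\|z'\|,|\xi|\le\varepsilon$,

$$
f(z,\xi)=F(z)-\xi\mathbf e+O(\varepsilon^2),\qquad f(z,\xi)-f(z',\xi)=\big(A+O(\varepsilon)\big)(z-z'). \tag{5}
$$

Here $A$ is a convex combination of $A_0$ and $A_1$, and $A=A_\sigma$ if both points lie in the closed half-plane $\sigma$. The second relation follows by integrating the derivative along the segment from $z'$ to $z$.

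We shall use the joint spectral radius

$$
\rho=\rho(\alpha,\beta)=\lim_{n\to\infty}\ \max_{\sigma\in\{0,1\}^n}\|A_{\sigma_n}\cdots A_{\sigma_1}\|^{1/n}.
$$

## III. The tracking range of the CP-PLL

**Definition 1.** The loop is *tracking* if for every $\varepsilon_1>0$ there is $\varepsilon>0$ with the following property. For any jitter with $\sup|\xi_k|\le\varepsilon$, any two solutions of (3) with $\|z_0\|,\|z_0'\|\le\varepsilon$ remain in the $\varepsilon_1$-neighborhood of the origin and satisfy $z_k-z_k'\to0$.

**Definition 2.** The *tracking range* is the largest interval $0<T_{\rm ref}<T_{\rm track}$ within the hold-in range on which the loop is tracking.

The obstruction to tracking appears already for the simplest nonconstant jitter, in which two reference periods alternate. Such a signal is produced, for example, by a frequency doubler with a duty-cycle error.

**Proposition 1.** *Let $0<\alpha<1$.*

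*i) For $\beta=1$ there are arbitrarily small 2-periodic jitters for which (2) has two distinct, arbitrarily small 4-periodic solutions. Neither the jitters nor the sequences $(p_k,u_k)$ depend on $\alpha$.*

*ii) Fix $s\in(0,2)$, and let $\xi_k=(-1)^k\xi$ and $\beta=1+s\xi$. For all sufficiently small $\xi>0$, system (2) has a 2-periodic solution of size $O(\xi)$ with a multiplier less than $-1$.*

**Proof of i).** Take small positive $d_1\ne d_2$, and define $h_1>0$, $\omega$, and $h_0$ by

$$
h_1(h_1+d_1+d_2)=1-2d_1d_2,\qquad \omega=h_1+d_1+d_2,\qquad h_0=d_1+d_2+1/\omega .
$$

All three tend to 1 as $d_1,d_2\to0$. Let $1+\xi_k$ equal $h_0$ for even $k$ and $h_1$ for odd $k$. Consider the 4-periodic sequences

$$
(p_0,\dots,p_3)=(d_1,-d_2,d_2,-d_1),\qquad (1+u_0,\dots,1+u_3)=(\omega,\ \omega-2d_2,\ \omega,\ \omega-2d_1).
$$

They satisfy the first equation in (2). For even $k$ the second equation reads $\omega(h_0-d_1-d_2)=1$. For $k=1$ it reads

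$$
(h_1+d_1-d_2)(h_1+2d_2)+2d_2^2=1,
$$

which is the definition of $h_1$. The case $k=3$ is symmetric. The shift by two steps gives a different solution for the same jitter. ∎

Part ii) is proved in Appendix C. It shows that for a finite jitter the resonance occupies an interval of values of $\beta$, which to first order does not depend on the resistor.

By part i), the loop is not tracking at $\beta=1$. Theorems 2 i) and 3 i) below show that it is tracking on the whole square $0<\alpha<1$, $0<\beta<1$. Returning to the circuit parameters gives the following result.

**Theorem 1.** *The tracking range of the CP-PLL is given by*

$$
T_{\rm track}=\min\bigg\{\sqrt{\frac{2C}{K_{\rm vco}I_p}},\ \frac1{K_{\rm vco}I_pR}\bigg\}.
$$

Comparison with (1) shows that the tracking range is strictly smaller than the hold-in range exactly when $2K_{\rm vco}I_pR^2C<1$.

## IV. Tracking and chaos within the hold-in range

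For an $n$-periodic jitter, denote by $\Phi$ the period map $z_0\mapsto z_n$ of (3). The next theorem is proved in Appendix B. Its first part is a standard contraction argument.

**Theorem 2.** *i) If $\rho<1$, the loop is tracking, and solutions approach each other exponentially.*

*ii) If $\rho>1$, there is an integer $n$ with the following property. For every $\varepsilon>0$ there exist an $n$-periodic jitter with zero mean and $|\xi_k|\le\varepsilon$, a closed parallelogram $Q$, and $\delta>0$ such that:*

- *$\Phi$ maps $Q$ into its interior, and all solutions starting in $Q$ satisfy $\|z_k\|\le\varepsilon$ for all $k$;*
- *arbitrarily close to every $z\in Q$ there is $z'\in Q$ with $\liminf_{j\to\infty}\|\Phi^j(z)-\Phi^j(z')\|\ge\delta$;*
- *the topological entropy of $\Phi|_Q$ is at least $\log2$.*

In this sense $\bigcap_j\Phi^j(Q)$ is a chaotic attractor. No trajectory in $Q$ is Lyapunov stable, so the chaos is not a transient on the way to a stable cycle. The jitter is specially constructed, and its period may be long, but the period does not depend on the amplitude.

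To locate the two cases, put

$$
\beta_-(\alpha)=\frac{7-\alpha-\sqrt{2+2\alpha^2}}4,\qquad \beta_+(\alpha)=\frac{3-\alpha}2 .
$$

For $0<\alpha<1$ one has $1<\beta_-<\beta_+<\frac32$. The following theorem is proved in Appendix A.

**Theorem 3.** *i) If $0<\beta<\beta_-(\alpha)$ and $\beta\ne1$, then $\rho<1$.*

*ii) If $\beta_+(\alpha)<\beta<2$ and $\beta\ne\frac32$, then $\rho>1$.*

Thus tracking is lost at $\beta=1$ and recovered in a window above it, after which chaos becomes possible. For example, $\alpha=0.5$, $\beta=1.3$ falls under ii), although both $A_0$ and $A_1$ are Schur stable and the pull-in bound $\beta<\frac32$ holds.

Theorem 3 and Proposition 1 leave undecided the line $\beta=\frac32$ and the strip $\beta_-\le\beta\le\beta_+$. The strip has area $0.0308\ldots$, less than 1.6% of the hold-in rectangle. Both kinds of behavior occur in it, and no polynomial test with rational coefficients separates them.

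**Proposition 2.** *Let $\beta_*=2\pi^2/(\pi^2+4)\approx1.423$, and let $\beta=1-\cos\phi$ with $\phi/\pi\in(0,1)$ irrational. For all sufficiently small $\alpha$, we have $\rho<1$ if $\beta<\beta_*$, and $\rho>1$ if $\beta>\beta_*$. Consequently, the set of tracking parameters $(\alpha,\beta)$ is not a finite Boolean combination of polynomial inequalities with rational coefficients.*

For general pairs of matrices, algebraic unsolvability of the stability problem is due to Kozyakin [12].

## V. Conclusions

Stability of the locked state of the ideal second-order CP-PLL does not guarantee a unique response to small jitter. The tracking range, on which uniqueness holds, is given by $\alpha<1$, $\beta<1$. This should be compared with $\beta<2$ for hold-in and with the bound $\beta<\frac32$ for pull-in. For $\frac{3-\alpha}2<\beta<2$, $\beta\ne\frac32$, no bound on the jitter amplitude excludes a chaotic response. We have not determined the exact boundary inside the remaining strip, or the response to random jitter when $\rho>1$.

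## Appendix A. Proofs of Theorem 3 and Proposition 2

Subsection A derives an energy identity for arbitrary switching. Subsections B and C use it to prove the two parts of Theorem 3, and Subsection D treats small $\alpha$.

### A. The energy identity

Let $z_{k+1}=A_{\sigma_k}z_k$ with an arbitrary sequence $\sigma_k\in\{0,1\}$. In this appendix we put

$$
a_k=1+\alpha\sigma_k,\qquad b_k=a_k-\alpha,\qquad p_k=x_k/a_k,\qquad e_k=(-1)^kp_k .
$$

Then $w_{k+1}=w_k+2\beta p_k$ and $w_{k+1}=b_kp_k-a_{k+1}p_{k+1}$. Eliminating $w$, we obtain for $k\ge1$

$$
a_{k+1}e_{k+1}+b_{k-1}e_{k-1}=\mu_ke_k,\qquad 
\mu_k=\begin{cases}\mu+\alpha,&\sigma_k=0,\\ \mu-\alpha,&\sigma_k=1.\end{cases} \tag{6}
$$

We use the quadratic form from the stability analysis in [1], [4]:

$$
V_k=2\beta p_k^2+w_kw_{k+1}=2\beta p_k^2+2\beta p_kw_k+w_k^2 .
$$

It is equivalent to $\|z_k\|^2$ because $0<\beta<2$. Since $w_{k+2}-w_k=2\beta(p_k+p_{k+1})$,

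$$
\begin{aligned}
V_{k+1}-V_k&=2\beta(p_k+p_{k+1})(p_{k+1}-p_k+w_{k+1})\\
&=-2\alpha\beta(p_k+p_{k+1})\big((1-\sigma_k)p_k+\sigma_{k+1}p_{k+1}\big).
\end{aligned}
$$

That is, $V_{k+1}-V_k=2\alpha\beta\Delta_k$, where

$$
\Delta_k=(1-\sigma_k)\,e_k(e_{k+1}-e_k)+\sigma_{k+1}\,e_{k+1}(e_k-e_{k+1}). \tag{7}
$$

In [1], [4] the mode $\sigma_k$ is tied to the sign of $p_k$, and $V_k$ does not increase. Here that tie is absent, and $V_k$ can increase.

Set $J_k=e_k(e_{k+1}-e_k)$ if $\sigma_k=0$, and $J_k=e_k(e_{k-1}-e_k)$ if $\sigma_k=1$. Summing (7) gives

$$
\frac{V_n-V_0}{2\alpha\beta}=(1-\sigma_0)e_0(e_1-e_0)+\sum_{k=1}^{n-1}J_k+\sigma_nJ_n. \tag{8}
$$

### B. Stability for $\beta<\beta_-$, $\beta\ne1$

Put $P=\frac{1-\mu}{1+\alpha}$ and $r=\frac{1-\alpha}{1+\alpha}$. The inequality $\beta<\beta_-$ gives

$$
\mu+\alpha<1,\qquad P>0,\qquad 4P(P+r)>1 .
$$

The quadratic $q(t)=t(1-t)-(P+rt)^2$ has discriminant $1-4P(P+r)<0$. Hence $\max q<0$. Also $(P+r)^2>\frac14$.

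Cut the sequence of indices between $k-1$ and $k$ whenever $e_{k-1}e_k\le0$, and call the resulting intervals *runs*. A run is *special* if it consists of two indices $k,k+1$ with $(\sigma_k,\sigma_{k+1})=(0,1)$.

**Lemma 1.** *Let $S$ be the sum of $J_k$ over a finite run not containing $0$. For a special run, $S=-(e_k-e_{k+1})^2$. For any other run, $S\le-c\max e_k^2$, where the maximum is taken over the run and $c=c(\alpha,\beta)>0$.*

**Proof.** The first claim is immediate, and so is the case of a run consisting of one zero term. Otherwise, relabel the indices and change the sign so that $e_1,\dots,e_L>0$ and $e_0,e_{L+1}\le0$.

If $L=1$, then $S\le-e_1^2$. If $L=2$ and the run is not special, then

$$
S\le e_1e_2-e_1^2-e_2^2\le-\tfrac12(e_1^2+e_2^2).
$$

Let $L\ge3$. At an interior index $1<k<L$, equation (6) gives $0<\mu_k<1$. Hence $e_2>e_3>\dots>e_L$ and $e_1<e_2/(1-\alpha)$. It therefore suffices to bound $S$ by a negative multiple of $e_2^2$. For either value of $\sigma_1$,

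$$
J_1\le e_1(e_2-e_1)\le e_2^2/4 .
$$

*Case 1: $\sigma_k=1$ at some interior index.* Then $\alpha<\mu<1$. For two adjacent interior indices, (6) gives $a_{k+1}b_k<\mu_k\mu_{k+1}$. This is impossible if $\sigma_k=1$, since the left side is then at least 1. It is also impossible if $(\sigma_k,\sigma_{k+1})=(0,1)$, since it then reads $1-\alpha^2<\mu^2-\alpha^2$. So $L=3$ and $\sigma_2=1$.

Now (6) gives $e_3+(1-\alpha)e_1\le(\mu-\alpha)e_2$. Hence $(1-\alpha)(e_2-e_1)\ge(1-\mu)e_2+e_3$, and in particular $e_2-e_1\ge Pe_2+re_3$. Therefore

$$
S\le-(e_2-e_1)^2+e_3(e_2-e_3)\le e_2^2\,q(e_3/e_2).
$$

*Case 2: $\sigma_k=0$ at all interior indices.* At these indices $J_k\le-\frac12(e_k^2-e_{k+1}^2)$. If $\sigma_L=0$, then $J_L\le-e_L^2$, and so $S\le e_2^2/4-e_2^2/2$.

If $\sigma_L=1$, then $J_{L-1}+J_L=-(e_{L-1}-e_L)^2$, and (6) at the index $L-1$ gives

$$
e_{L-1}-e_L\ge Pe_{L-1}+re_{L-2}.
$$

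For $L=3$ this yields $S\le e_2^2\,q(e_1/e_2)$. For $L\ge4$ we have $e_{L-2}>e_{L-1}$, so

$$
S\le\tfrac14e_2^2-\tfrac12(e_2^2-e_{L-1}^2)-(P+r)^2e_{L-1}^2\le\Big(\tfrac14-\min\big\{\tfrac12,(P+r)^2\big\}\Big)e_2^2 .\qquad∎
$$

**Proof of Theorem 3 i).** We first show that $e_k\to0$. Inside an infinite run, (6) gives $|e_{k+1}|\le(\mu+\alpha)|e_k|$, and the claim follows.

Suppose that all runs are finite. If $n$ begins a run, then $\sigma_nJ_n\le0$. By (8) and $V_n\ge0$, the partial sums of the run totals $S$ are bounded below. These totals are nonpositive after the first run, so they tend to zero. By Lemma 1, $e_k\to0$ outside the special runs, and $e_k-e_{k+1}\to0$ along the special runs.

Assume that $|e_{k+1}|$ stays away from zero along an infinite sequence of special runs $\{k,k+1\}$. By (6),

$$
a_{k+2}e_{k+2}=(\mu-\alpha)e_{k+1}-(1-\alpha)e_k=(\mu-1)e_{k+1}+o(1).
$$

Since $\mu\ne1$, the term $e_{k+2}$ also stays away from zero. So the next run is eventually special, and $a_{k+2}=1$. Equation (6) at $k+2$ becomes $(1+\alpha)e_{k+3}+e_{k+1}=(\mu+\alpha)e_{k+2}$, whence

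$$
e_{k+1}=(\mu-1)e_{k+2}+o(1).
$$

The last two displays force $(\mu-1)^2=1$, that is, $\beta\in\{1,2\}$. This is excluded. Thus $e_k\to0$, and therefore $z_k\to0$.

We have shown that $A_{\sigma_{n-1}}\cdots A_{\sigma_0}\to0$ for every sequence $\sigma$. By compactness of $\{0,1\}^{\mathbb N}$, there is $n_0$ such that every sequence has an initial product of length at most $n_0$ and norm less than $\frac12$. Splitting a long product into such blocks gives $\rho\le2^{-1/n_0}$. ∎

### C. Instability for $\beta>\beta_+$, $\beta\ne\frac32$

From (4) and the Cayley–Hamilton identity for $A_0$,

$$
\det(I-A_1A_0^2)=\frac{(\mu+2)(\mu-1)(\mu-1+\alpha)}{1+\alpha}.
$$

This is negative for $\beta_+<\beta<\frac32$. In that interval $A_1A_0^2$ has an eigenvalue greater than 1, and $\rho>1$.

Now let $\frac32<\beta<2$, and put $\nu=\mu-1\in(0,1)$. We may assume that the spectral radius of $A_0$ is at most 1, so that $\|A_0^n\|=O(n)$. We construct a switching sequence along which $V_k$ grows exponentially. The number $\hat e_k=a_ke_k=(-1)^kx_k$ is known before $\sigma_k$ is chosen.

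Call $k$ a *starting index* if $\sigma_k=0$ and, after a possible change of sign of the whole solution,

$$
0\le(1+\alpha)e_k\le\hat e_{k+1}\ne0 .
$$

For $z_0=(0,1)^\top$ and $\sigma_0=0$, the index $0$ is starting. At a starting index, rescale the solution so that $\hat e_{k+1}=1+\alpha$, and put

$$
s=e_k\in[0,1],\qquad t=1-s,\qquad D=rs-\nu .
$$

In this normalization $V_k$ is bounded by a constant. We distinguish three cases, using (6) and (7).

*Case 0: $D\le0$.* Choose $\sigma_{k+1}=0$. Then $e_{k+1}=1+\alpha$, $\hat e_{k+2}=(1+\alpha)(1+\alpha-D)$, and $\Delta_k=s(\alpha+t)\ge0$. The index $k+1$ is starting, and $\hat e$ has grown by a factor of at least $1+\alpha$. Since $\|A_0^n\|=O(n)$, this case can be repeated only a bounded number of times in succession.

*Case 1: $0<D\le(t+\alpha/2)/r$.* Choose $(\sigma_{k+1},\sigma_{k+2})=(0,1)$. Then $e_{k+1}=1+\alpha$ and $e_{k+2}=1+\alpha-D$. Since $D\le rs$ and $s>\nu$,

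$$
\Delta_k+\Delta_{k+1}=s(\alpha+t)-D^2\ge s(\alpha+t)-s(t+\alpha/2)\ge\alpha\nu/2 .
$$

*Case 2: $D>(t+\alpha/2)/r$.* Choose $(\sigma_{k+1},\sigma_{k+2})=(1,1)$. Then $e_{k+1}=1$ and $e_{k+2}=rt+\nu/(1+\alpha)$, so $1-e_{k+2}\ge s-\nu\ge D$. Hence

$$
\Delta_k+\Delta_{k+1}=-t^2+e_{k+2}(1-e_{k+2})\ge-t^2+\Big(rt+\frac\nu2\Big)\frac{t+\alpha/2}{r}\ge\frac{\alpha\nu}4 .
$$

In Cases 1 and 2 we reach the index $j=k+2$ with $\sigma_j=1$ and $0<e_j<e_{j-1}$. At any such index, (6) gives $\hat e_{j+1}\le\nu e_j$. We continue as follows.

- If $\hat e_{j+1}>0$, choose $\sigma_{j+1}=1$. Then $0<e_{j+1}<e_j$ and $\Delta_j>0$. Since $V$ increases while $A_1^n\to0$, this can be repeated only a bounded number of times.
- If $\hat e_{j+1}\le0$, choose $\sigma_{j+1}=0$. Then $\Delta_j=0$ and $-\hat e_{j+2}=(\mu+\alpha)|e_{j+1}|+e_j>(1+\alpha)|e_{j+1}|$. So $j+1$ is a starting index.

Thus from any starting index we reach another one in a bounded number of steps, with $V$ multiplied by at least a fixed factor greater than 1. Hence $\rho>1$, and Theorem 3 is proved. ∎

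### D. Proof of Proposition 2

For $\alpha=0$ we have $p_{k+1}+p_{k-1}=2p_k\cos\phi$ and $V_k=p_k^2-p_{k-1}p_{k+1}$. So the solutions with $V_0=1$ are $p_k=\sin\psi_k/\sin\phi$, where $\psi_k=\psi_0+k\phi$. For these solutions, the larger of the two possible values $-p_k(p_k+p_{k\pm1})$ of $J_k$ equals

$$
\frac{\frac12\sin\phi\,|\sin2\psi_k|-(1+\cos\phi)\sin^2\psi_k}{\sin^2\phi}.
$$

By equidistribution, its averages over $k$ converge, uniformly in $\psi_0$, to $\Gamma/(2\beta)$, where

$$
\Gamma=\frac2\pi\tan\frac\phi2-1=\frac2\pi\sqrt{\frac{\beta}{2-\beta}}-1 .
$$

The number $\Gamma$ has the sign of $\beta-\beta_*$.

On a fixed interval $0\le k\le n$, any switched solution with $V_0=1$ is within $O(\alpha)$ of an unperturbed one determined by its initial state. By (8), uniformly in $z_0$ and $\sigma_0$,

$$
\max_{\sigma_1,\dots,\sigma_n}V_n/V_0=1+\alpha\big(n\Gamma+o(n)\big)+O_n(\alpha^2),
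$$

where the bound on $o(n)$ does not depend on $\alpha$. Fix a large $n$ and then take $\alpha$ small. Iteration gives $\rho<1$ if $\Gamma<0$, and $\rho>1$ if $\Gamma>0$.

Suppose that the tracking set were described by finitely many rational polynomial inequalities. Let $B$ be the set of $\beta$ for which the loop is tracking at all sufficiently small $\alpha$. By the Tarski–Seidenberg theorem, $B$ would be a finite union of points and intervals, and all its boundary points would be algebraic. By Theorem 2, $B$ is dense in $(0,\beta_*)$ and its complement is dense in $(\beta_*,2)$. Hence the transcendental number $\beta_*$ is a boundary point, a contradiction. ∎

## Appendix B. Proof of Theorem 2

Subsection A proves part i). For part ii), Subsection B finds a switching pattern that folds a line. Subsections C and D combine such folds into an expanding map of a square into itself, and Subsection E realizes this map in the exact model. The use of expanding curves follows the analysis of the Lozi map by Misiurewicz [13].

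### A. The contracting case

Take $\rho<\rho_1<1$ and the norm

$$
\|z\|_*=\sup_{n\ge0}\max_\sigma\rho_1^{-n}\|A_{\sigma_n}\cdots A_{\sigma_1}z\| .
$$

In this norm every convex combination of $A_0$ and $A_1$ has norm at most $\rho_1$. By (5), the maps $f(\cdot,\xi)$ are uniform contractions on any sufficiently small ball about the origin when $|\xi|$ is small. Since $f(0,\xi)=-\xi\mathbf e$, this ball is invariant for sufficiently small jitter. This proves i).

### B. Existence of a fold

From now on $\rho>1$. By Theorem 3 i), $\mu\ge0$. By (4), $A_1=\kappa U$, where $\kappa=(1+\alpha)^{-1/2}$ and $U$ is conjugate to a rotation through an angle $\vartheta_1\in(0,\pi)$. The eigenvalues of $A_0$ are either negative, in which case we put $\vartheta_0=\pi$, or nonreal with arguments $\pm\vartheta_0$. In the latter case

$$
\cos\vartheta_0=-\frac{\mu+\alpha}{2\sqrt{1-\alpha}}<\frac{\alpha-\mu}{2\sqrt{1+\alpha}}=\cos\vartheta_1 .
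$$

In both cases $\vartheta_0>\vartheta_1$.

A *product* will mean a finite, possibly empty, product of $A_0$ and $A_1$. The Berger–Wang theorem [14] states that $\rho$ is the upper limit of the $n$th roots of the largest spectral radii of products of length $n$. So some product $W$ has spectral radius greater than 1. Since $0<\det W<1$, after squaring $W$ we may assume that its eigenvalues satisfy $\lambda>1>\lambda'>0$.

Let $(X,Y)$ be the coordinates of a vector $y$ in an eigenbasis of $W$. We write $X=\ell y$ and denote by $v$ the first basis vector, so that $Wv=\lambda v$. We use the norm $\|y\|=\max\{|X|,|Y|\}$. The matrices $\Pi_N=\lambda^{-N}W^N$ converge to the projection $(X,Y)\mapsto(X,0)$.

**Lemma 2.** *There are products $M_1,M_2$ such that $\ell M_2A_0M_1v$ and $\ell M_2A_1M_1v$ are nonzero and have opposite signs.*

**Proof.** First, some product $M$ takes $v$ off both coordinate axes. Otherwise $A_1$, which has no real eigenvector, interchanges the axes, and all products preserve their union. Then one of $A_0$ and $A_0A_1$ also interchanges the axes. Such matrices have zero trace. By (4) this requires $\mu=\alpha$, together with $\mu=-\alpha$ or $\mu^2=2$, which is impossible.

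The vectors $W^NMv$ therefore have infinitely many directions. Fix $n$ with $n(\vartheta_0-\vartheta_1)>2\pi$. Choose $M_1=W^NM$ so that $\ell M'M_1v\ne0$ for all products $M'$ of length at most $n$.

The number of sign changes in the sequence $\ell A_\sigma^jM_1v$, $0\le j\le n$, differs from $n\vartheta_\sigma/\pi$ by at most 1. Indeed, for nonreal eigenvalues the signs are those of $\sin(j\vartheta_\sigma+\text{const})$. For negative eigenvalues, the sequence multiplied by $(-1)^j$ changes sign at most once.

So the two sequences have different numbers of sign changes, and for some $j\le n$ their $j$th terms have opposite signs. Change $A_0^j$ into $A_1^j$ one factor at a time. One of these changes reverses the sign, which gives the required products. ∎

### C. An expanding composition of folds

For $c\in\mathbb R$ put $G_c(y)=F(c\mathbf e+y)-F(c\mathbf e)$, and let $G_{-\infty}=A_0$, $G_{+\infty}=A_1$. The second columns of $A_0$ and $A_1$ coincide. Hence

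$$
F(\bar z+y)-F(\bar z)=G_{\bar x}(y)\ \text{ for }\bar z=(\bar x,\bar w)^\top,\qquad G_c(ty)=tG_{c/t}(y)\ \text{ for }t>0. \tag{9}
$$

Lemma 2 implies $\mathbf e^\top M_1v\ne0$, since otherwise $A_0M_1v=A_1M_1v$. For $\tau>0$, the function

$$
X\mapsto\tau\,\ell M_2G_c(XM_1v) \tag{10}
$$

is continuous, vanishes at $0$, and has two slopes of opposite signs that do not depend on $c$. Its turning point can be placed anywhere by the choice of $c$. Fix $\tau$ so that the absolute values of the slopes are $1$ and $\Lambda\ge1$. Put $\zeta=\Lambda/(\Lambda+1)$, and fix $m$ with $16\lambda\zeta^m\le\frac12$.

Let $I_0=[-1,1]$. For $j=1,\dots,m$, let $T_j$ be the function (10) with $c=c_j$ chosen so that $T_j$ takes equal values at the two endpoints of $I_{j-1}$. Denote its turning point by $X_j$, and put $I_j=T_j(I_{j-1})$. Then $X_j$ is interior to $I_{j-1}$, and $I_j$ contains $0$ and has length $2\zeta^j$. The map $T_j$ sends $X_j$ and the endpoints of $I_{j-1}$ to endpoints of $I_j$.

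We say that continuous maps $\Psi_1,\dots,\Psi_{m+1}$, defined on $\{\|y\|\le3\}$, form an *$\eta$-chain* if the following conditions hold.

(a) For $j\le m$, $\ \|\Psi_j(y)-(T_j(X),0)\|\le\eta$.

(b) For $j\le m$ there is a function $\chi_j$ such that $\chi_j(y)-(X-X_j)$ is bounded by $\eta$ and is $\eta$-Lipschitz. On each of the sets $\{\chi_j\ge0\}$ and $\{\chi_j\le0\}$, the map $\Psi_j(y)-(sX,0)$ is $\eta$-Lipschitz, where $s$ is the right or the left slope of $T_j$, respectively.

(c) For some $\Theta\in[8,8\lambda]$, the map $\Psi_{m+1}(y)-(\Theta X,0)$ is bounded by $\eta$ and is $\eta$-Lipschitz.

A *horizontal curve* is the graph of a 1-Lipschitz function $Y(X)$ over a closed interval. Its *width* is the length of that interval. Let $Q_1=\{\|y\|\le1\}$.

**Lemma 3.** *There are $\eta,\delta_0>0$ such that, for every $\eta$-chain, the map $\Psi=\Psi_{m+1}\circ\dots\circ\Psi_1$ sends $Q_1$ into its interior. Moreover, the image of any horizontal curve in $Q_1$ of width $l\le\delta_0$ contains a horizontal curve of width $3l$.*

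**Proof.** By (a) and induction, the successive images of $y\in Q_1$ are within $O(\eta)$ of the points $(T_j\circ\dots\circ T_1(X),0)$. Since $I_j\subset[-2,2]$ and $\Theta I_m\subset[-\frac12,\frac12]$, the first claim follows for small $\eta$.

An orbit of the maps $T_j$ starting in $I_0$ meets at most one turning point, because afterwards it passes only through endpoints. By compactness, there is $d>0$ such that for each $X\in I_0$ the inequality

$$
|T_{j-1}\circ\dots\circ T_1(X)-X_j|<d
$$

holds for at most one $j$. So, for small $\eta$ and $\delta_0$, all but at most one of the functions $\chi_j$ have constant sign on the corresponding images of the given curve.

Let $\eta\le\frac12$. By (b), a horizontal curve on which $\chi_j$ does not change sign is mapped by $\Psi_j$ onto a horizontal curve, and its width is multiplied by at least $1-\eta$. At the exceptional step, $\chi_j$ is strictly increasing along the curve. It splits the curve into at most two parts, and we keep the wider one. By (c), the final width is at least $\frac12(1-\eta)^m(8-\eta)\,l$, which exceeds $3l$ for small $\eta$. ∎

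### D. A chain built from the maps $G_c$

For $j\le m$ put

$$
\Psi_j(y)=\tau\,\Pi_NM_2G_{c_j}(M_1\Pi_Ny),\qquad \chi_j(y)=\frac{\mathbf e^\top M_1\Pi_Ny+c_j}{\mathbf e^\top M_1v}.
$$

For large $N$ these satisfy (a) and (b) with $\eta/2$ in place of $\eta$. Fix such an $N$ and put $t=\tau\lambda^{-2N}$. By (9),

$$
\Psi_j(y)=t^jH_j(t^{1-j}y),
$$

where $H_j$ is a composition of maps $G_c$ in which exactly one parameter $c$ is finite.

There are arbitrarily large $n'$ for which $U^{n'}$ is arbitrarily close to the identity. For each of them choose $N'$ so that $\Theta=t^{-m}\kappa^{n'}\lambda^{N'}\in[8,8\lambda]$. Then $N'\to\infty$ as $n'\to\infty$. Put $H_{m+1}=A_1^{n'}W^{N'}$. For a suitable $n'$, the map

$$
\Psi_{m+1}(y)=H_{m+1}(t^{-m}y)=\Theta\,U^{n'}\Pi_{N'}y
$$

satisfies (c) with $\eta/2$. The scalings cancel in the composition, so

$$
\Psi=H_{m+1}\circ\dots\circ H_1=G_{\gamma_{n-1}}\circ\dots\circ G_{\gamma_0}
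$$

for some $n$ and some $\gamma_k\in[-\infty,+\infty]$. Both infinite values occur: $A_1$ is a factor, and $W$ must contain $A_0$ because $A_1$ is stable.

Replace each infinite $\gamma_k$ by a finite number of the same sign. Take its modulus to exceed by at least 1 all values of $|\mathbf e^\top y|$ that occur at that step when the corresponding $\Psi_j$ is evaluated on its domain. The chain does not change.

Put $\tilde p_k=\gamma_k/(1+\alpha)$ if $\gamma_k>0$, and $\tilde p_k=\gamma_k$ otherwise. By further increasing the modulus of one of the replaced numbers, we arrange that $\sum_{k=0}^{n-1}\tilde p_k=0$.

### E. Realization in the exact model

For small $h>0$, extend $\bar p_k=h\tilde p_k$ periodically and set $\bar u_{k+1}=\bar u_k+2\beta\bar p_{k+1}$. This sequence is also $n$-periodic. Define $\xi_k$ by the second equation in (2).

For $|\bar u_0|\le C_1h$ and small $h$, we have $\xi_k=-\bar u_0+O(h)$, where the implied constant does not depend on $C_1$. If $C_1$ is large, the intermediate value theorem gives such a $\bar u_0$ with $\sum_{k=0}^{n-1}\xi_k=0$. We obtain an $n$-periodic zero-mean jitter and an exact $n$-periodic solution $\bar z_k$ of (3), with

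$$
\xi_k=O(h),\qquad \bar z_k=O(h),\qquad \bar x_k=h\gamma_k+O(h^2).
$$

In the variables $y=(z-\bar z_k)/h$, the $k$th step of (3) is

$$
y\mapsto h^{-1}\big[f(\bar z_k+hy,\xi_k)-f(\bar z_k,\xi_k)\big].
$$

By (5) and (9), on bounded sets this map is within $O(h)$ of $G_{\gamma_k}$. Its switching line is $\mathbf e^\top y+\bar x_k/h=0$. On each closed side of that line, its difference from $A_\sigma$ is $O(h)$-Lipschitz.

Group and rescale these steps as in Subsection D. For small $h$, no switching occurs at the steps where $\gamma_k$ was infinite. At the single remaining step of the $j$th block, $j\le m$, the normalized switching function differs from $\chi_j$ by $O(h)$, both uniformly and in the Lipschitz seminorm. Hence the exact blocks form an $\eta$-chain.

Lemma 3 now applies to the period map $\Phi$ on $Q=\bar z_0+hQ_1$. Solutions starting in $Q$ stay within $O(h)$ of the origin, which proves the first assertion of ii).

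We continue in the variables $y$. By Lemma 3, the image of a horizontal curve of width $\delta_0$ contains two horizontal curves of width $\delta_0$ at distance at least $\delta_0$ from each other. Iterating gives $2^j$ orbits that are pairwise $\delta_0$-separated within $j$ periods. So the entropy is at least $\log2$.

Finally, take $z\in Q$ and an arbitrarily short horizontal segment in $Q$ containing $z$. After finitely many periods its image contains a horizontal curve of width $\delta_0$. At each later period $j$, one of the two curves just described lies at distance at least $\delta_0/2$ from $\Phi^j(z)$, and we select it. By compactness, some point $z'$ of the segment follows all the selected curves. This proves the remaining assertion with $\delta=h\delta_0/2$. ∎

## Appendix C. Proof of Proposition 1 ii)

We seek a solution with $p_k=(-1)^kd$, $d>0$, and $1+u_0=\omega$. Put $l_0=1+\xi-2d$ and $l_1=1-\xi+2d$. Equations (2) become

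$$
\omega l_0=1,\qquad (\omega-2\beta d)\,l_1+2\beta d^2=1 .
$$

At $(\xi,\omega,d)=(0,1,0)$, their Jacobian matrix with respect to $(\omega,d)$ has rows $(1,-2)$ and $(1,0)$. The implicit function theorem gives $\omega=1+\xi+O(\xi^2)$ and $d=\xi+O(\xi^2)$.

Since $d>0$, the model is smooth along this solution. The variational equations are $\delta u_{k+1}=\delta u_k+2\beta\,\delta p_{k+1}$ and

$$
\omega\,\delta p_1=\omega\,\delta p_0-l_0\,\delta u_0,\qquad (\omega+\alpha)\,\delta p_2=(\omega-\alpha)\,\delta p_1-l_1\,\delta u_1 .
$$

The monodromy matrix $M$ therefore satisfies

$$
\det M=\frac{\omega-\alpha}{\omega+\alpha},\qquad \operatorname{tr}M=\frac{2\omega-4\beta(l_0+l_1)+4\beta^2l_0l_1/\omega}{\omega+\alpha}.
$$

Hence

$$
\det(I+M)=\frac{4(\omega-\beta l_0)(\omega-\beta l_1)}{\omega(\omega+\alpha)}=-\frac{4s(2-s)}{1+\alpha}\,\xi^2+O(\xi^3).
$$

This is negative for small $\xi>0$, so $M$ has a real eigenvalue less than $-1$. ∎
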